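\documentclass[reqno]{amsart}
\usepackage{amssymb,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\F{\mathcal{F}}
\def\Z{\mathcal{Z}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title[Approximate controllability with probability one]
{Approximate controllability with probability one of stochastic integro-differential equations: an entropy criterion and a sharp Hurst threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can an adapted control of finite expected energy bring an equation with additive Gaussian noise into an arbitrarily small ball with probability one? For linear equations in Hilbert space with approximately controllable deterministic part, we introduce a function $N(\delta)$ that compares the unpredictable part of the noise with the controllability Gramian. The condition $\int_0\sqrt{\log N(\delta)}\,d\delta<\infty$ is sufficient, the condition $\delta\sqrt{\log N(\delta)}\to0$ is necessary, and for scalar outputs the first condition is also necessary.

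We then treat the heat equation with memory, a contractive neutral term, a Lipschitz nonlinearity and a localized control, driven by a fractional noise that is not confined to the control region. The answer is negative for $H\le\frac12$. It is positive for $H>\frac12$ if the nonlinearity is bounded, or is delayed at the final time, or if the equation has no memory, delay or neutral term. In these cases, for $H^1_0$ data, the logarithm of the least energy for radius $\eps$ is of exact order $\eps^{-2/(2H-1)}$.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Adapted controls, almost sure terminal constraints, resolvent operators, fractional Brownian motion, entropy integral.

\smallskip
\noindent\textbf{AMS Subject Classification:} 93B05; 60G22; 60H15; 60H20.

\section{Introduction}

Fractional Brownian motion (fBm) is the basic Gaussian model of a disturbance with correlated increments \cite{MV}. Its Hurst parameter $H\in(0,1)$ says how well the near future can be forecast: over a horizon $h$, the best prediction has an error of order $h^H$. A controller who sees only the past must set this error against the cost of acting within time $h$, which for a partial differential equation is often exponentially large. We study this competition when the controller has to succeed with probability one.

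Our starting point is the neutral equation with memory studied by Lakhel \cite{Lakhel},
\begin{equation}\label{eq}
\left\{\begin{aligned}
dy(t)&=\Big[Ay(t)+\int_0^tB(t-s)y(s)\,ds+F(t,x(t-\rho(t)))+Lu(t)\Big]dt\\
&\qquad+\sigma(t)\,dB^H(t),\\
y(t)&=x(t)+G(t,x(t-r(t))),\qquad 0\le t\le T,\\
x(t)&=\varphi(t),\qquad -\tau\le t\le0 .
\end{aligned}\right.
\end{equation}
Here $X,Y,U$ are real separable Hilbert spaces, $A$ generates a semigroup $S(t)$ on $X$, and $B(t)$ is a memory kernel. The control operator $L:U\to X$ is bounded, the delays $r,\rho:[0,T]\to[0,\tau]$ are continuous, and $B^H$ is an fBm on $Y$.

In \cite{Lakhel} the aim is to obtain $x(T)=x_1$ almost surely for $H>\frac12$, and the illustration is a heat equation with memory. Two obstacles remain. The control used there depends on the whole path of the noise, so it is not adapted. Moreover, the control-to-state map is assumed to be onto, whereas for the heat equation it is compact (compare \cite{Triggiani}).

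The usual response is to ask only for a small error in mean square or in probability \cite{BM,Mahmudov,Sunahara}. This leaves an exceptional event on which the error may be arbitrarily large. Results with probability one are available when a Brownian noise enters through the control channel \cite{DaiPra}, or when a second control acts in the diffusion term \cite{LW}. They are also available for some multiplicative noises that vanish at the target \cite{Lu,LW2}, though not for all \cite{HL}. These results do not cover a drift control facing an additive noise that acts where the control does not.

We keep probability one and relax the accuracy instead. For every $\eps>0$ we ask for an \emph{adapted} control such that
\begin{equation}\label{goal}
\PP\big(\|x(T)-x_1\|\le\eps\big)=1,\qquad \E\int_0^T\|u(t)\|^2dt<\infty .
\end{equation}
Let $Q_t$ be the controllability Gramian of $[t,T]$. Let $\Gamma_t$ be the covariance, given the past at time $t$, of the stochastic convolution at time $T$. Put
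\begin{equation}\label{N}
N(\delta)=\inf\big\{N\ge1:\ \Gamma_t\le\delta^2I+NQ_t\ \text{ for all }t\in[0,T]\big\}\in[1,\infty].
\end{equation}
Our first result is that $N$ plays for \eqref{goal} the role that covering numbers play for the continuity of Gaussian processes \cite{Dudley,LT}. For a linear equation with $Q_0$ injective, the Dudley-type condition
\begin{equation}\label{D}
\int_0^\infty\sqrt{\log N(\delta)}\,d\delta<\infty
\end{equation}
is sufficient, and the Sudakov-type condition
\begin{equation}\label{S}
\lim_{\delta\to0}\delta\sqrt{\log N(\delta)}=0
\end{equation}
is necessary. For a scalar output, \eqref{D} is necessary as well (Theorem \ref{th:lin} and Corollary \ref{cor:lin}). Sufficiency extends to \eqref{eq}, under a regularity and cost hypothesis, when $F$ is bounded or $\rho(T)>0$ (Theorem \ref{th:nl}).

Our second result concerns the heat equation with memory of \cite{Lakhel}, in any dimension, with a localized control and a noise not confined to the control region (Theorem \ref{th:heat}). The value $H=\frac12$ turns out to be a threshold.
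\begin{itemize}
\item If $H\le\frac12$, no adapted control whose energy has a finite moment of positive order keeps $x(T)$ in any ball.
\item If $H>\frac12$, then \eqref{goal} can be achieved, with all moments of the energy finite, in each of three cases: $\rho(T)>0$; $F$ is bounded; or there is no memory, delay or neutral term. For $H^1_0$ data the logarithm of the least energy is then of order $\eps^{-2/(2H-1)}$.
\end{itemize}
The reason is as follows. A deviation of size $\eta$ during the last $h$ units of time has probability about $\exp(-\eta^2/h^{2H})$, and removing it costs $e^{C/h}$. So one can afford to remove the deviations larger than $h^{H-1/2}$. The remaining ones are summable over dyadic $h$ exactly when $H>\frac12$. The threshold comes from the equation and not from the semimartingale property: for the linear equation with $A=-(-\Delta)^m$ it is $1/(4m-2)$ (Proposition \ref{prop:m}).

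We know of no earlier criterion for \eqref{goal}, and of no earlier answer for the heat equation, even with Brownian noise. Several tools are borrowed. Our control switches at stopping times between the risk-sensitive feedbacks of Jacobson \cite{Jacobson}, with levels chosen as in Dudley's chaining. Memory is handled by a representation due to Halanay and Pandolfi \cite{HP}. The deterministic observability estimate comes from \cite{FZ,FI,LR}.

Section 2 collects what we need about fBm and resolvent operators. Section 3 contains the abstract results, and Section 4 the parabolic equations. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}

\subsection{Fractional Brownian motion}

Let $(\Omega,\F,(\F_t),\PP)$ satisfy the usual conditions and carry a cylindrical $(\F_t)$-Wiener process $W$ on $Y$. For $H\in(0,1)$ let
$$B^H(t)=\int_0^tK_H(t,s)\,dW(s),$$
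where (see \cite{DU,Nualart})
$$K_H(t,s)=c_H(t-s)^{H-\frac12}\,{}_2F_1\big(H-\tfrac12,\tfrac12-H;H+\tfrac12;1-\tfrac ts\big),\qquad c_H>0 .$$
In particular,
\begin{equation}\label{KH}
K_H(T,s)\ge c\,(T-s)^{H-1/2}\quad\text{for $s$ close to $T$.}
\end{equation}
The coefficient $\sigma$ takes values in the space $\mathcal L_2(Y,X)$ of Hilbert--Schmidt operators. Thus a trace class covariance of the noise is absorbed in $\sigma$.

We use Fernique's theorem in the following form \cite{LT}. An almost surely finite measurable seminorm of a centered Gaussian process has Gaussian tails, and for $p\ge1$ its $L^p$ norm is at most $C\sqrt p$ times its $L^2$ norm.

For constant $\sigma$ put $w=\sigma B^H$ and $w^t=w(\cdot\wedge t)$. Write $[v]$ for the H\"older seminorm of exponent $H/2$ of a path $v:[0,T]\to X$, and set
$$\zeta(h)=h^{H/2}\,[w-w^{T-h}],\qquad 0<h\le T.$$
By self-similarity and stationarity of increments, the law of $h^{-H}\zeta(h)$ does not depend on $h$. Hence
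\begin{equation}\label{zeta}
\PP\big(\zeta(h)>Ch^H\sqrt\lambda\big)\le e^{-\lambda},\qquad\lambda\ge1 .
\end{equation}

The next lemma shows that Gaussian increments accumulate if they are disturbed only rarely.

\begin{lemma}\label{lem:esc}
Let $(\mathcal G_j)_{j\ge0}$ be a filtration, and let $\Xi=\Xi_0+\sum_{j\ge0}(\gamma_j+\pi_j)$ converge almost surely in $\R$. Suppose that $\Xi_0$ is $\mathcal G_0$-measurable with median $m$, and that $\gamma_j,\pi_j$ are $\mathcal G_{j+1}$-measurable. Suppose that $\gamma_j$ is independent of $\mathcal G_j$ with law $\mathcal N(0,s_j^2)$, where $\sum s_j^2<\infty$. Let $\lambda_j=2^j\lambda_0$ with $\lambda_0\ge4$, and assume $\PP(|\pi_j|>\alpha_j)\le e^{-2\lambda_j}$ for all $j$. Then, for every $n$ and both signs,
$$\PP\Big(\pm(\Xi-m)\ge\sum_{j<n}s_j\sqrt{\lambda_j/2}-\sum_{j\ge0}\alpha_j\Big)\ge e^{-2\lambda_n}.$$
\end{lemma}

\begin{proof}
For a standard normal variable $\gamma$ and $a\ge0$,
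\begin{equation}\label{gauss}
\PP(\gamma\ge a)=\E[e^{-a\gamma-a^2/2};\gamma\ge0]\ge e^{-a^2}\E[e^{-\gamma^2/2};\gamma\ge0]\ge\tfrac13e^{-a^2}.
\end{equation}
It is enough to treat the sign $+$. Let $\Xi_n=\Xi_0+\sum_{j<n}(\gamma_j+\pi_j)$ and
$$A_n=\Big\{\Xi_n-m\ge\sum_{j<n}\big(s_j\sqrt{\lambda_j/2}-\alpha_j\big)\Big\}.$$
We have $\PP(A_0)\ge e^{-\lambda_0}$. If $\PP(A_n)\ge e^{-\lambda_n}$, then independence and \eqref{gauss} give
$$\PP(A_{n+1})\ge\tfrac13e^{-3\lambda_n/2}-e^{-2\lambda_n}\ge e^{-2\lambda_n}=e^{-\lambda_{n+1}}.$$
The variable $\sum_{j\ge n}\gamma_j$ is symmetric and independent of $A_n$. The probability in the statement is therefore at least $\frac12e^{-\lambda_n}-\sum_{j\ge n}e^{-2\lambda_j}\ge e^{-2\lambda_n}$.
\end{proof}

\subsection{Partial Integro-differential Equations}

A \emph{resolvent operator} \cite{Grimmer} is a strongly continuous family $R(t)\in\mathcal L(X)$ with $R(0)=I$ such that, for $v\in D(A)$, the function $R(\cdot)v$ belongs to $C([0,T];D(A))\cap C^1([0,T];X)$ and
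$$R'(t)v=AR(t)v+\int_0^tB(t-s)R(s)v\,ds=R(t)Av+\int_0^tR(t-s)B(s)v\,ds .$$

We speak of the \emph{parabolic case} when $A$ is self-adjoint with an orthonormal eigenbasis, $Ae_j=-\nu_je_j$ with $0<\nu_1\le\nu_2\le\cdots$, when $B(t)=b(t)A$ with $b\in C^1([0,T])$, and when $\sigma$ is constant. Then $R(t)e_j=R_{\nu_j}(t)e_j$, where
$$R_\nu'=-\nu(R_\nu+b*R_\nu),\qquad R_\nu(0)=1 .$$
Formula \eqref{trans} below is essentially in \cite{HP}.

\begin{lemma}\label{lem:R}
In the parabolic case, for $\nu\ge\nu_1$ and $t\in[0,T]$,
\begin{equation}\label{Rnu}
|R_\nu(t)|\le C(e^{-\nu t}+\nu^{-1}),\qquad |R_\nu'(t)|\le C(\nu e^{-\nu t}+\nu^{-1}).
\end{equation}
Moreover, there is a bounded continuous scalar kernel $b_1$ such that
\begin{equation}\label{trans}
R(t)=e^{b(0)t}S(t)+\int_0^tb_1(t,s)S(s)\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Let $q\in C^1$ solve $q+b*q=b$. Then $R_\nu'-q*R_\nu'=-\nu R_\nu$. Integrating by parts, and then differentiating, we get
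$$R_\nu'=(b(0)-\nu)R_\nu+q'*R_\nu-q,\qquad R_\nu''=(b(0)-\nu)R_\nu'+q'*R_\nu'.$$
With $E(t)=e^{(b(0)-\nu)t}$ these equations become
$$R_\nu=E-E*q+E*q'*R_\nu,\qquad R_\nu'=-\nu E+E*q'*R_\nu'.$$
The second one and Gronwall's lemma give $\int_0^T|R_\nu'|\le C$, hence $|R_\nu|\le C$. Inserting these bounds in the right-hand sides gives \eqref{Rnu}.

Now iterate the first equation and use $E^{*(n+1)}(s)=s^nE(s)/n!$. This gives \eqref{trans} on each eigenvector, with the kernel
$$b_1(t,s)=e^{b(0)s}\Big(-q+\sum_{n\ge1}\frac{s^n}{n!}\big((q')^{*n}-q*(q')^{*n}\big)\Big)(t-s),$$
which does not depend on $\nu$.
\end{proof}

By \eqref{Rnu}, $\|R'(t)\|\le C/t$, and $\|R'(t)\psi\|\le C\|A\psi\|$ for $\psi\in D(A)$. For a path $v$ with $v(0)=0$ and $[v]<\infty$ we can thus define the continuous function
$$\Z v(t)=R(t)v(t)-\int_0^tR'(s)\big(v(t)-v(t-s)\big)\,ds .$$
Its $j$-th coordinate is the Stieltjes integral $\int_0^tR_{\nu_j}(t-s)\,d\langle v(s),e_j\rangle$. So $Z=\Z w$ is the stochastic convolution $\int_0^tR(t-s)\sigma\,dB^H(s)$, for every $H\in(0,1)$.

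\begin{lemma}\label{lem:Z}
In the parabolic case, $\sup_{t\le T}\E\|(-A)^HZ(t)\|^2<\infty$. If $v$ vanishes on $[0,T-h]$ and $\psi\in D(A)$, then
\begin{equation}\label{Zloc}
\sup_{t\le T}\|\Z v(t)\|\le Ch^{H/2}[v],\qquad
|\langle\Z v(T)-v(T),\psi\rangle|\le C\|A\psi\|\,h^{1+H/2}[v].
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{Rnu}, the $L^2(\Omega)$ norm of $\langle Z(t),e_j\rangle$ is at most
$$\|\sigma^*e_j\|\Big(|R_{\nu_j}(t)|t^H+\int_0^t|R_{\nu_j}'(s)|s^Hds\Big)\le C\nu_j^{-H}\|\sigma^*e_j\|.$$
This gives the first claim. If $v$ vanishes on $[0,T-h]$, so does $\Z v$, and for $t=T-h+t'$ with $0\le t'\le h$,
$$\Z v(t)=R(t')v(t)-\int_0^{t'}R'(s)\big(v(t)-v(t-s)\big)\,ds .$$
This gives the first bound in \eqref{Zloc}. It also shows that $\langle\Z v(T)-v(T),\psi\rangle=\int_0^h\langle v(T-s),R'(s)\psi\rangle ds$, which gives the second.
\end{proof}

\section{Controllability Result}

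A control is \emph{admissible} if it is progressively measurable and $\|u\|_2:=\|u\|_{L^2(0,T;U)}$ is almost surely finite. The datum $\varphi\in C([-\tau,0];X)$ is deterministic. We write $y_0=\varphi(0)+G(0,\varphi(-r(0)))$ and $Z(t)=\int_0^tR(t-s)\sigma(s)\,dB^H(s)$.

\begin{definition}
A mild solution of \eqref{eq} is a continuous process $x$, equal to $\varphi$ on $[-\tau,0]$, such that $y(t)=x(t)+G(t,x(t-r(t)))$ satisfies on $[0,T]$
\begin{equation}\label{mild}
y(t)=R(t)y_0+\int_0^tR(t-s)\big[F(s,x(s-\rho(s)))+Lu(s)\big]ds+Z(t).
\end{equation}
\end{definition}

\begin{definition}
System \eqref{eq} is \emph{almost surely approximately controllable} if, for all $\varphi$, all $x_1\in X$ and all $\eps>0$, some admissible control satisfies \eqref{goal}.
\end{definition}

The following assumptions hold throughout the section.
\begin{itemize}
\item[$(\mathcal H.1)$] The linear part of \eqref{eq} has a resolvent operator $R$.
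\item[$(\mathcal H.2)$] $F,G:[0,T]\times X\to X$ are continuous, and Lipschitz in the second variable with constants $C_F$ and $C_G\in(0,1)$.
\item[$(\mathcal H.3)$] $Z$ is a continuous adapted centered Gaussian process with $Z(0)=0$, and $Z(T)=\int_0^TK\,dW$ for a deterministic $K\in L^2(0,T;\mathcal L_2(Y,X))$.
\end{itemize}
Assumption $(\mathcal H.3)$ holds in the parabolic case, since $Z(T)$ lies in the first chaos of $W$. The theorems of this section use nothing else about the noise.

Equation \eqref{mild} is solved path by path. Indeed, the associated fixed point map is a contraction for the norm $\sup_te^{-at}\|x(t)\|$ when $a$ is large. The same argument shows that if $x,\tilde x$ correspond to two values $v,\tilde v$ of the forcing term $R*Lu+Z$, then
\begin{equation}\label{stab}
\sup_{s\le t}\|x(s)-\tilde x(s)\|\le C\sup_{s\le t}\|v(s)-\tilde v(s)\|.
\end{equation}
In particular the solution is unique and adapted.

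The core of the problem is the controlled process
\begin{equation}\label{z}
z^u(t)=\int_0^tP(s)u(s)\,ds+\int_0^tK(s)\,dW(s),
\end{equation}
together with the operators
$$Q_t=\int_t^TP(s)P(s)^*ds,\qquad \Gamma_t=\int_t^TK(s)K(s)^*ds$$
and the function $N$ of \eqref{N}. For \eqref{eq} we take $P(s)=R(T-s)L$. In the next theorem, however, $\mathcal X$ is any real separable Hilbert space, $P:[0,T]\to\mathcal L(U,\mathcal X)$ is any bounded strongly measurable function, and $K\in L^2(0,T;\mathcal L_2(Y,\mathcal X))$ is arbitrary. This covers every bounded linear output of the state.

\begin{theorem}\label{th:lin}
Fix $p>0$.
\begin{itemize}
\item[(i)] If \eqref{D} holds, then for every $\eps>0$ there is an admissible $u$ such that $\|z^u(T)\|\le\eps$ almost surely and all moments of $\|u\|_2$ are finite.
\item[(ii)] If for every $\eps>0$ there is an admissible $u$ with $\|z^u(T)\|\le\eps$ almost surely and $\E\|u\|_2^p<\infty$, then \eqref{S} holds.
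\item[(iii)] If $\mathcal X=\R$ and \eqref{D} fails, then $z^u(T)$ is essentially unbounded, above and below, for every admissible $u$ with $\E\|u\|_2^p<\infty$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:lin}
Let $F=G=0$. If $Q_0$ is injective and \eqref{D} holds, then \eqref{eq} is almost surely approximately controllable. Conversely, this property implies that $Q_0$ is injective and that \eqref{S} holds. In particular, if $Q_0$ is injective and $\log N(\delta)\asymp\delta^{-\alpha}$ as $\delta\to0$, the property holds if and only if $\alpha<2$.
\end{corollary}

For the nonlinear equation we need two more assumptions.
\begin{itemize}
\item[$(\mathcal H.4)$] Either $\rho(T)>0$ or $F$ is bounded.
\item[$(\mathcal H.5)$] There is a separable Hilbert space $V$, densely and continuously embedded in $X$, with the following properties.
\begin{itemize}
\item[(a)] There are constants $C$ and $c(h)$, $0<h\le T$, such that for all $v\in V$ and $\eps>0$ some $u\in L^2(T-h,T;U)$ satisfies
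$$\Big\|\int_{T-h}^TPu\,ds-v\Big\|\le\eps,\qquad \|u\|_2\le c(h)\|v\|_V\,e^{C\|v\|_V/\eps}.$$
\item[(b)] $\|(R*v)(t)\|_V\le C\sup_s\|v(s)\|$ for all $v\in C([0,T];X)$ and $t\le T$, and $\sup_t\E\|Z(t)\|_V^2<\infty$.
\item[(c)] $\|G(t,v)\|_V\le C+C_G\|v\|_V$ for $v\in V$ and $t\le T$.
\end{itemize}
\end{itemize}
If the deterministic linear part is exactly controllable in every positive time, then $(\mathcal H.5)$ holds with $V=X$. For the heat equation it holds with $V=H^1_0$, as we show in Section 4.

\begin{theorem}\label{th:nl}
Assume $(\mathcal H.1)$--$(\mathcal H.5)$ and \eqref{D}. Then \eqref{eq} is almost surely approximately controllable, by controls for which all moments of $\|u\|_2$ are finite.
\end{theorem}

We first construct the feedback.

\begin{proposition}\label{prop:fb}
Let $\eps,\mu>0$. Let $(\delta_n)_{n\ge0}$ and $(\ell_n)_{n\ge0}$ be positive sequences with $N(\delta_n)<\infty$, $\ell_n\to\infty$ and
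\begin{equation}\label{fbhyp}
\int_0^T\tr\big(K(s)^*(I+\mu Q_s)^{-1}K(s)\big)ds\le\frac{\eps^2}2,\qquad
\sum_{n\ge0}\delta_n\sqrt{\ell_n}\le\frac\eps8 .
\end{equation}
Put $\theta_n=\sqrt{\ell_n}/(\eps\delta_n)$ and $\mu_n=\mu+2\sum_{j\le n}\theta_jN(\delta_j)$. Then for every $t_0\in[0,T)$ there is an admissible $u$, vanishing before $t_0$, such that
$$\Big\|\int_{t_0}^TPu\,ds+\int_{t_0}^TK\,dW\Big\|\le\eps\quad\text{almost surely}$$
and, for all $p\ge1$,
\begin{equation}\label{fbcost}
\big(\E\|u\|_2^{2p}\big)^{1/p}\le\eps^2\Big(\mu_0+\sum_{n\ge0}\mu_{n+1}e^{-\ell_n/p}\Big).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1. A sequence of quadratic forms.} Put $\kappa_n=2\theta_n\delta_n^2$ and $\eta_n=\ell_n/\theta_n$. By \eqref{fbhyp}, $\sum\kappa_n\le\frac14$ and $\sum\eta_n\le\eps^2/8$. With $\mu_{-1}=\mu$ and $\theta_{-1}=0$, define
$$M_n(t)=I+\mu_nQ_t-2\theta_n\Gamma_t,\qquad n\ge-1 .$$
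The infimum in \eqref{N} is attained when it is finite. Hence, for $n\ge0$,
$$M_n(t)\ge(1-\kappa_n)I+\mu_{n-1}Q_t\ge(1-\kappa_n)M_{n-1}(t).$$
So $\Pi_n=M_n^{-1}$ is bounded and positive, and $\Pi_n\le(1-\kappa_n)^{-1}\Pi_{n-1}$. The nonnegative functions
$$\Phi_n(t,z)=\langle\Pi_n(t)z,z\rangle+\int_t^T\tr(K^*\Pi_nK)\,ds$$
therefore satisfy
\begin{equation}\label{Phi}
\Phi_n\le(1-\kappa_n)^{-1}\Phi_{n-1},\qquad\Phi_{-1}(t_0,0)\le\eps^2/2,\qquad\Phi_n(T,z)=\|z\|^2 .
\end{equation}
Moreover, $\Pi_n$ is absolutely continuous, with strong derivative
\begin{equation}\label{ric}
\Pi_n'=\Pi_n(\mu_nPP^*-2\theta_nKK^*)\Pi_n\quad\text{almost everywhere.}
\end{equation}

\emph{Step 2. The switching rule.} Start with $T_0=t_0$ and $z(t_0)=0$. From the stopping time $T_n$ on, solve the linear equation with bounded coefficients
$$dz=Pu\,dt+K\,dW,\qquad u=-\mu_nP^*\Pi_nz .$$
Let $T_{n+1}$ be the first time at which the continuous process
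$$\Psi_n(t)=\Phi_n(t,z(t))-\Phi_n(T_n,z(T_n))+\mu_n^{-1}\int_{T_n}^t\|u\|^2ds$$
reaches $\eta_n$, with $T_{n+1}=T$ if it never does. By It\^o's formula and \eqref{ric},
$$d\Psi_n=2\langle K^*\Pi_nz,dW\rangle-2\theta_n\|K^*\Pi_nz\|^2dt .$$
Thus $e^{\theta_n\Psi_n}$ is a positive local martingale starting from $1$, and the maximal inequality gives
\begin{equation}\label{switch}
\PP(T_{n+1}<T)\le e^{-\theta_n\eta_n}=e^{-\ell_n}.
\end{equation}
Since $(T_n)$ is nondecreasing and $\ell_n\to\infty$, almost surely $T_n=T$ for some $n$. So $u$ is defined up to time $T$ and is admissible.

\emph{Step 3. The bounds.} By \eqref{Phi} and induction on $n$, for $T_n\le t\le T_{n+1}$,
$$\Phi_n(t,z(t))+\mu_n^{-1}\int_{T_n}^t\|u\|^2ds\le\Big(\frac{\eps^2}2+\sum_{j\le n}\eta_j\Big)\prod_{j\le n}\frac1{1-\kappa_j}\le\frac58\cdot\frac43\,\eps^2\le\eps^2 .$$
Taking $t=T$ in the last stage gives $\|z(T)\|\le\eps$. We also obtain $\|u\|_2^2\le\eps^2\sum_n\mu_n\mathbf 1_{\{T_n<T\}}$. Minkowski's inequality and \eqref{switch} now give \eqref{fbcost}.
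\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lin}]
The function $N$ is nonincreasing, and $N(\delta)=1$ for $\delta^2\ge\|\Gamma_0\|$. Let
$$d(\lambda)=\inf\{\delta>0:\log N(\delta)\le\lambda\}.$$
The integral in \eqref{D} equals $\int_0^\infty d(s^2)\,ds$. Hence \eqref{D} is equivalent to
\begin{equation}\label{Dsum}
\sum_{k\ge1}2^{k/2}d(2^k)<\infty .
\end{equation}

\emph{Step 1. Proof of (i).} Since $N(\delta)<\infty$ for all $\delta>0$, we have $\ker Q_t\subset\ker\Gamma_t$. By separability it follows that, for almost every $s$, the operator $K(s)^*$ vanishes on $\ker Q_t$ for all rational $t<s$. The spaces $\ker Q_t$ increase with $t$. Their jumps are mutually orthogonal, so there are at most countably many. Hence $K(s)^*$ vanishes on $\ker Q_s$ for almost every $s$. As $\mu\to\infty$, $(I+\mu Q_s)^{-1}$ decreases strongly to the projection onto $\ker Q_s$. By dominated convergence, the first condition in \eqref{fbhyp} holds for large $\mu$.

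Put $d_k=d(2^k)+2^{-k}$, so that $\log N(d_k)\le2^k$. By \eqref{Dsum} there are numbers $a_k\in[1,k]$ with $a_k\to\infty$ and $\sum d_k(a_k2^k)^{1/2}<\infty$. Take
$$\delta_n=d_{k_0+n},\qquad\ell_n=a_{k_0+n}2^{k_0+n},$$
with $k_0$ so large that the second condition in \eqref{fbhyp} holds. Then $\log\mu_n\le C2^n$, whereas $\ell_n/2^n\to\infty$. So the right-hand side of \eqref{fbcost} is finite for every exponent, and Proposition \ref{prop:fb} with $t_0=0$ proves (i).

\emph{Step 2. Proof of (ii).} Fix $\eps$ and a corresponding control $u$. Let $0<\delta<d(\lambda)$. Then $N(\delta)>e^\lambda$, so there are a time $t$ and a unit vector $\psi$ with
$$s^2:=\langle\Gamma_t\psi,\psi\rangle>\delta^2+e^\lambda\langle Q_t\psi,\psi\rangle .$$
Write $\langle z^u(T),\psi\rangle=\langle z^u(t),\psi\rangle+s\gamma+\pi$. Here $\gamma$ is standard normal and independent of $\F_t$, and $\pi=\int_t^T\langle u,P^*\psi\rangle$ satisfies $|\pi|\le se^{-\lambda/2}\|u\|_2$. With $a=\sqrt{p\lambda}/2$, inequality \eqref{gauss} and Markov's inequality give
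$$\PP\big(|\langle z^u(t),\psi\rangle+s\gamma|\ge sa\big)\ge\tfrac13e^{-p\lambda/4},\qquad\PP(|\pi|>s)\le e^{-p\lambda/2}\,\E\|u\|_2^p .$$
For large $\lambda$ the first bound exceeds the second, so $\delta(a-1)\le s(a-1)\le\eps$. Hence $\limsup_{\lambda\to\infty}\sqrt\lambda\,d(\lambda)\le2\eps/\sqrt p$. Since $\eps$ is arbitrary, $\sqrt\lambda\,d(\lambda)\to0$. Thus, for each $\eta>0$ and all small $\delta$, we have $d(\eta^2/\delta^2)<\delta$, and so $\log N(\delta)\le\eta^2/\delta^2$. This is \eqref{S}.

\emph{Step 3. Proof of (iii).} Now $Q_t$ and $\Gamma_t$ are continuous nonincreasing scalar functions. The times
$$t_k=\min\{t:\Gamma_t\ge e^{2^k}Q_t\}$$
are nondecreasing. Put $\beta_k=\Gamma_{t_k}^{1/2}$. If $\delta<d(2^k)$, then $\Gamma_t>\delta^2+e^{2^k}Q_t$ for some $t$, and necessarily $t\ge t_k$. Hence
$$\beta_k\ge d(2^k),\qquad Q_{t_k}\le e^{-2^k}\Gamma_0 .$$

Fix $k_1>k_0$, and for $k>k_1$ redefine $t_k=T$ and $\beta_k=0$. We apply Lemma \ref{lem:esc}, indexed by $k\ge k_0$, with initial value $z^u(t_{k_0})$ and
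$$\gamma_k=\int_{t_k}^{t_{k+1}}K\,dW,\quad\pi_k=\int_{t_k}^{t_{k+1}}Pu\,ds,\quad\lambda_k=p2^{k-4},\quad\alpha_k=\Gamma_0^{1/2}e^{-2^{k-2}}.$$
Markov's inequality gives $\PP(|\pi_k|>\alpha_k)\le e^{-4\lambda_k}\E\|u\|_2^p$. So the hypotheses hold if $k_0$ is large, independently of $k_1$. The standard deviation $s_k$ of $\gamma_k$ is at least $\beta_k-\beta_{k+1}$, and summation by parts gives
$$\sum_{k=k_0}^{k_1}2^{k/2}s_k\ge(1-2^{-1/2})\sum_{k=k_0}^{k_1}2^{k/2}d(2^k).$$
This tends to infinity with $k_1$, because \eqref{Dsum} fails. The median of $z^u(t_{k_0})$ and the finite sum $\sum\alpha_k$ do not depend on $k_1$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lin}]
Here $x(T)=R(T)\varphi(0)+z^u(T)$. If $Q_0$ is injective, the vectors $\int_0^TPu\,ds$ with $u$ deterministic are dense in $X$. It then suffices to add such a control to the one given by Theorem \ref{th:lin}(i).

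Conversely, if $Q_0\psi=0$, then $\langle x(T),\psi\rangle$ does not depend on $u$, so controllability forces $\psi=0$. Condition \eqref{S} follows from Theorem \ref{th:lin}(ii) with $x_1=R(T)\varphi(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nl}]
Let $\eps\in(0,1]$. It is enough to reach accuracy $C\eps$ with $C$ independent of $\eps$.

\emph{Step 1. Reduction to a random target.} The control will vanish before a time $t_0=T-h$. So $x$ coincides up to $t_0$ with the uncontrolled solution $x^0$. If $\rho(T)>0$, we choose $h$ so that $s-\rho(s)\le t_0$ for all $s\in[0,T]$. Otherwise $F$ is bounded and we choose $h=c\eps$. In both cases the $\F_{t_0}$-measurable vector
$$I_F=\int_0^TR(T-s)F\big(s,x^0((s-\rho(s))\wedge t_0)\big)\,ds$$
is within $\eps$ of $\int_0^TR(T-s)F(s,x(s-\rho(s)))\,ds$.

If $r(T)>0$, we also require $h\le r(T)$ and put $G_T=G(T,x^0(T-r(T)))$. If $r(T)=0$, we put $G_T=G(T,x_1)$. In both cases
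\begin{equation}\label{xy}
(1-C_G)\|x(T)-x_1\|\le\|y(T)-x_1-G_T\|\le2\|x(T)-x_1\|.
\end{equation}
The vector
$$v_*=x_1+G_T-R(T)y_0-I_F-\E[Z(T)\mid\F_{t_0}]$$
is $\F_{t_0}$-measurable, and \eqref{mild} gives
\begin{equation}\label{red}
\|y(T)-x_1-G_T\|\le\eps+\Big\|\int_{t_0}^TPu\,ds+\int_{t_0}^TK\,dW-v_*\Big\|.
\end{equation}

\emph{Step 2. The target is close to $V$.} For $v\in X$ and $\eta>0$ put
$$|v|_\eta=\inf\{\|v'\|_V:\ v'\in V,\ \|v-v'\|\le\eta\}.$$
Then $|v+v'|_{\eta+\eta'}\le|v|_\eta+|v'|_{\eta'}$, and $(\mathcal H.5)$(c) gives $|G(t,v)|_{C_G\eta}\le C+C_G|v|_\eta$. Let $k_\eps$ be the supremum of $|\cdot|_\eps$ over the compact set formed by $x_1$ and the values of $\varphi$ and $R(\cdot)y_0$. It is finite because $V$ is dense.

Let $y^0$ correspond to $x^0$. By \eqref{stab} and $(\mathcal H.5)$(b),
$$|y^0(t)|_\eps\le k_\eps+\Theta_t,\qquad\Theta_t:=C\big(1+\sup_s\|Z(s)\|\big)+\|Z(t)\|_V .$$
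Fernique's theorem gives $\|\Theta_t\|_{L^p(\Omega)}\le C\sqrt p$, uniformly in $t$.

Suppose that $r(T)>0$. Put $\vartheta_1=T-r(T)$, and $\vartheta_{j+1}=\vartheta_j-r(\vartheta_j)$ as long as $\vartheta_j>0$. Put also $\eps_1=2\eps/(1-C_G)$ and $\eps_{j+1}=(\eps_j-\eps)/C_G$, so that $\eps_j$ increases to infinity. If $\vartheta_j>0$, then
$$|x^0(\vartheta_j)|_{\eps_j}\le k_\eps+\Theta_{\vartheta_j}+C+C_G\,|x^0(\vartheta_{j+1})|_{\eps_{j+1}} .$$
The left-hand side is at most $k_\eps$ if $\vartheta_j\le0$, and it is zero once $\eps_j\ge\sup\|x^0\|$. So the recursion terminates, and
$$|G_T|_{\eps_1}\le C(1+k_\eps)+\sum_{j:\,\vartheta_j>0}C_G^{\,j}\,\Theta_{\vartheta_j}.$$
If $r(T)=0$, the same bound holds without the sum. The terms $I_F$ and $\E[Z(T)\mid\F_{t_0}]$ are estimated in $V$ by $(\mathcal H.5)$(b) and Jensen's inequality. With $\eps'=\eps_1+2\eps$ we conclude that
$$|v_*|_{\eps'}\le Ck_\eps+\Theta,\qquad\|\Theta\|_{L^p(\Omega)}\le C\sqrt p\quad(p\ge1).$$
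In particular $\E e^{a\Theta}\le Ce^{Ca^2}$ for $a\ge0$.

\emph{Step 3. The control.} By $(\mathcal H.5)$(a) there is $u_1\in L^2(t_0,T;U)$ with
$$\Big\|\int_{t_0}^TPu_1\,ds-v_*\Big\|<3\eps',\qquad\|u_1\|_2<1+c(h)\exp\big(C(1+|v_*|_{\eps'})/\eps\big).$$
Choosing the first suitable term of a fixed dense sequence makes $u_1$ an $\F_{t_0}$-measurable control. By Step 2 all moments of $\|u_1\|_2$ are finite, and
\begin{equation}\label{u1}
\E\|u_1\|_2^2\le(1+c(h))^2\exp\big(Ck_\eps/\eps+C/\eps^2\big).
\end{equation}
Let $u_2$ be given by Proposition \ref{prop:fb} on $[t_0,T]$, with the parameters used for Theorem \ref{th:lin}(i). By \eqref{xy} and \eqref{red}, the control $u=u_1+u_2$ gives $\|x(T)-x_1\|\le C\eps$ almost surely.
\end{proof}

\begin{remark}
Known control costs give \eqref{D} directly. Let $B=0$, $H\ge\frac12$, and let $\sigma$ be bounded in $\mathcal L_2(Y,X)$. Suppose that the deterministic system is null controllable at cost $\exp(Ch^{-\beta})$, that is,
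$$\|S(h)^*\psi\|^2\le\exp(Ch^{-\beta})\langle Q_{T-h}\psi,\psi\rangle .$$
The quantity $\langle\Gamma_t\psi,\psi\rangle$ is at most the variance of $\int_t^T\langle\sigma(s)^*S(T-s)^*\psi,dB^H(s)\rangle$. The Wiener integral of a function $v$ over an interval of length $a$ has variance at most $2Ha^{2H-1}\int\|v\|^2$ \cite[Lemma 2.2]{Lakhel}. Splitting at $T-h$ gives $\Gamma_t\le Ch^{2H}I+\exp(Ch^{-\beta})Q_t$. Hence $\log N(\delta)\le C\delta^{-\beta/H}$, and \eqref{D} holds if $\beta<2H$.
\end{remark}

\begin{remark}
Theorem \ref{th:lin}(iii) does not extend to all spaces $\mathcal X$. Take $\mathcal X=Y=U=\ell^2$, $T=2$, $a_k=2^{-k/2}/k$, and
$$K=\mathbf 1_{[0,1]}\operatorname{diag}(a_k),\qquad P=\mathbf 1_{(1,2]}\operatorname{diag}(a_ke^{-2^{k-1}}).$$
Then $d(2^{k-1})\ge a_k/2$, so \eqref{D} fails. The $k$-th coordinate of $z^u(1)$ is $a_k\gamma_k$ with $\gamma_k$ standard normal, and cancelling it costs energy $e^{2^k}\gamma_k^2$. Cancel it when $k\le k_0$ or $\gamma_k^2>2^{k+3}$. The expected energy is finite, and $\|z^u(2)\|^2\le8/k_0$. We do not have a necessary and sufficient condition for general $\mathcal X$.
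\end{remark}

\section{Example}

Let $\OO$ be a bounded connected smooth domain in a Euclidean space, and let $\omega\subset\OO$ be open and nonempty. We consider
\begin{equation}\label{heat}
\left\{\begin{aligned}
&\partial_ty=\Delta y+\int_0^tb(t-s)\Delta y(s)\,ds+f(t,x(t-\rho(t),\xi))+\mathbf 1_\omega u+\sigma\frac{dB^H}{dt},\\
&y(t,\xi)=x(t,\xi)+g(t,x(t-r(t),\xi)),\qquad 0\le t\le T,\ \xi\in\OO,\\
&y=0\ \text{ on }\partial\OO,\qquad x=\varphi\ \text{ on }[-\tau,0].
\end{aligned}\right.
\end{equation}
This is \eqref{eq} with $X=U=L^2(\OO)$, $L=\mathbf 1_\omega$, $A$ the Dirichlet Laplacian, and $F,G$ the substitution operators of $f,g$. We assume the following.
\begin{itemize}
\item[(i)] $b\in C^1([0,T])$, and $\sigma\in\mathcal L_2(Y,X)$ is constant in time.
\item[(ii)] $f,g:[0,T]\times\R\to\R$ are continuous, and Lipschitz in the second variable with constants $C_F$ and $C_G<1$. Moreover $g(t,0)=0$.
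\item[(iii)] The noise is not confined to the control region: $\sigma^*\psi_0\ne0$ for some $\psi_0\in C_c^\infty(\OO\setminus\overline\omega)$.
\end{itemize}
We are in the parabolic case, and $(\mathcal H.1)$--$(\mathcal H.3)$ hold. For given $\varphi$ and $x_1$, let $\mathcal E(\eps)$ be the infimum of $\E\|u\|_2^2$ over the admissible controls satisfying \eqref{goal}, with $\inf\emptyset=\infty$.

\begin{theorem}\label{th:heat}
Assume \textup{(i)--(iii)}.
\begin{itemize}
\item[(1)] Let $H\le\frac12$. Then \eqref{heat} is not almost surely approximately controllable. More precisely, let $u$ be admissible with $\E\|u\|_2^p<\infty$ for some $p>0$. Then, for any $\varphi$ and $x_1$ and all large $a$,
$$\PP\big(\|x(T)-x_1\|\ge a\big)\ge\begin{cases}\exp(-Ca^{2/(1-2H)}),&H<\frac12,\\ \exp(-e^{Ca}),&H=\frac12.\end{cases}$$
\item[(2)] Let $H>\frac12$, and suppose that one of the following holds:
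$$\textup{(a)}\ \rho(T)>0;\qquad\textup{(b)}\ f\text{ is bounded};\qquad\textup{(c)}\ b=0,\ g=0,\ \rho=0 .$$
Then \eqref{heat} is almost surely approximately controllable, by controls for which all moments of $\|u\|_2$ are finite.
\item[(3)] In the situation of \textup{(2)}, let $x_1\in H^1_0(\OO)$ and let $\varphi$ be bounded in $H_0^1(\OO)$. Then, for small $\eps$,
$$c\,\eps^{-2/(2H-1)}\le\log\mathcal E(\eps)\le C\,\eps^{-2/(2H-1)} .$$
The lower bound holds for $H>\frac12$ and all data, without \textup{(a)--(c)}.
\end{itemize}
\end{theorem}

We use the following known estimate \cite{FZ}; see also \cite{FG,FI,LR}. If $\partial_tv=\Delta v+a(t,\xi)v$ with Dirichlet conditions and $a\in L^\infty$, then
\begin{equation}\label{obs}
\|v(h)\|^2\le e^{C/h}\int_0^h\|\mathbf 1_\omega v(s)\|^2ds,\qquad0<h\le T,
\end{equation}
where $C$ depends only on $\OO$, $\omega$, $T$ and a bound for $\|a\|_\infty$.

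\begin{proof}
Steps 1--3 construct controls and do not use (iii). Steps 4 and 5 prove the lower bounds.

\emph{Step 1. The function $N$.} By \eqref{trans} and Gronwall's lemma,
$$\int_0^h\|\mathbf 1_\omega S(s)\psi\|^2ds\le C\int_0^h\|\mathbf 1_\omega R(s)\psi\|^2ds=C\langle Q_{T-h}\psi,\psi\rangle .$$
Let $J_k$ be the projection onto the eigenvectors with $\nu_j\le k^2$. Then $\|J_k\psi\|\le e^{k^2s}\|S(s)\psi\|$. Applying \eqref{obs} at time $s=\min(h,1/k)$, we get
\begin{equation}\label{J}
J_k\le e^{C(k+1/h)}Q_{T-h}.
\end{equation}

Take $k=h^{-1/2}$. The vector $\Z w^{T-h}(T)$ is $\F_{T-h}$-measurable, so Lemma \ref{lem:Z} and \eqref{zeta} give
\begin{equation}\label{small}
\begin{gathered}
\tr\Gamma_{T-h}\le\E\|\Z(w-w^{T-h})(T)\|^2\le Ch^{2H},\\
\E\|(I-J_k)Z(T)\|^2\le Ch^{2H}.
\end{gathered}
\end{equation}
For $t\ge T-h$ it follows that $\Gamma_t\le Ch^{2H}I$. For $t\le T-h$,
$$\langle\Gamma_t\psi,\psi\rangle\le\E\langle Z(T),\psi\rangle^2\le Ch^{2H}\|\psi\|^2+C\|J_k\psi\|^2\le Ch^{2H}\|\psi\|^2+e^{C/h}\langle Q_t\psi,\psi\rangle .$$
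Choosing $h=c\delta^{1/H}$ we find that, for small $\delta$,
\begin{equation}\label{Nheat}
\log N(\delta)\le C\delta^{-1/H}.
\end{equation}
So \eqref{D} holds for $H>\frac12$.

\emph{Step 2. Cases (a) and (b).} We check $(\mathcal H.5)$ for $V=H^1_0(\OO)$, normed by $\|\nabla v\|$. Given $v\in V$, take $k=\|v\|_V/\eps$, so that $\|v-J_kv\|\le\eps$. By \eqref{J} and duality, $J_kv=\int_{T-h}^TPu\,ds$ for some $u$ with $\|u\|_2\le e^{C(k+1/h)}\|v\|$. This is $(\mathcal H.5)$(a), with $c(h)=e^{C/h}$.

By \eqref{Rnu}, $\|R(t)\|_{\mathcal L(X,V)}\le Ct^{-1/2}$. Together with Lemma \ref{lem:Z} this gives $(\mathcal H.5)$(b). The chain rule and $g(t,0)=0$ give $(\mathcal H.5)$(c). So Theorem \ref{th:nl} proves (2) in these two cases.

We turn to the upper bound in (3). In the proof of Theorem \ref{th:nl}, $k_\eps$ is now bounded and $h\ge c\eps$. Hence \eqref{u1} gives $\log\E\|u_1\|_2^2\le C\eps^{-2}$. This is enough, since $2<2/(2H-1)$.

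For $u_2$ we choose the parameters of Proposition \ref{prop:fb} explicitly. For any $h\in(0,T]$, with $k=h^{-1/2}$ and $s\le T-h$, inequality \eqref{J} gives
$$(I+\mu Q_s)^{-1}\le(I-J_k)+\mu^{-1}e^{C/h}I.$$
By \eqref{small}, the integral in \eqref{fbhyp} is at most $Ch^{2H}+C\mu^{-1}e^{C/h}$. So we can take $\log\mu=C\eps^{-1/H}$. Next put
$$\delta_n=C_1\ell_n^{-H},\qquad\ell_n=C_22^n\eps^{-2/(2H-1)}.$$
By \eqref{Nheat} we can fix $C_1$ so that $\log N(\delta_n)\le\ell_n/8$ for small $\eps$. We then fix $C_2\ge1$ so that $\sum\delta_n\sqrt{\ell_n}\le\eps/8$. We have $\theta_n\le C\ell_n^2$ and $\log\mu=o(\ell_0)$ as $\eps\to0$. Hence $\mu_n\le e^{\ell_n/4}$ for all $n$ when $\eps$ is small. Now \eqref{fbcost} gives $\E\|u_2\|_2^2\le e^{\ell_0}$, as required.

\emph{Step 3. Case (c).} Consider the deterministic equation
$$\partial_tv=\Delta v+f(t,v)+\mathbf 1_\omega u$$
on a subinterval of $[0,T]$ of length $h$. Given $v_0,v_1\in X$ and $\eta>0$, there is a control of norm at most $e^{C/h}\|v_0-v_1\|$ that drives $v_0$ to within $\eta$ of the endpoint of the free solution issued from $v_1$. This is the classical controllability to trajectories \cite{FG,FI}, obtained from \eqref{obs} by duality and a fixed point argument. The difference of the two solutions solves a heat equation with a potential bounded by $C_F$, so $C$ depends on $f$ only through $C_F$. In particular, $f$ may first be mollified in its second variable.

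Let $h\le\min(1,T)$, $h_n=2^{-n}h$ and $t_n=T-h_n$. Let $\bar x$ be the free deterministic solution with $\bar x(t_0)=x_1$. Then $\|\bar x(T)-x_1\|$ tends to $0$ with $h$, and it is at most $C\sqrt h$ if $x_1\in H^1_0$.

By \eqref{Zloc} and Gronwall's lemma, the noise on $[t_n,t_{n+1}]$ changes $x(t_{n+1})$ by at most $C_3\zeta(h_n)$, whatever the control. Put $\eta_n=C_4(n+1)h_n^{H-1/2}$. By \eqref{zeta}, for $C_4$ large,
$$\PP\big(C_3\zeta(h_n)>\eta_n/2\big)\le e^{-(n+1)^2/h_n}.$$
Define thresholds by $a_0=0$ and $a_{n+1}=e^{C_Fh_{n+1}}a_n+\eta_n$. Since $H>\frac12$, we have $\sup_na_n\le Ch^{H-1/2}$.

Let $D_n=\|x(t_n)-\bar x(t_n)\|$. We take $u=0$ before $t_0$, and also on $[t_n,t_{n+1}]$ if $D_n\le a_n$. If $D_n>a_n$, we use on $[t_n,t_{n+1}]$ a control of norm less than $1+e^{C/h_n}D_n$ which, without noise, would end at distance less than $\eta_n/2$ from $\bar x(t_{n+1})$. Taking the first suitable term of a dense sequence makes this choice $\F_{t_n}$-measurable. In both cases
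$$D_{n+1}\le a_{n+1}-\eta_n/2+C_3\zeta(h_n).$$
Thus $\PP(D_n>a_n)\le e^{-n^2/(2h_n)}$, and every moment of $D_n$ is bounded uniformly in $n$ and $h$. By the inequalities of Minkowski and Cauchy--Schwarz, for $p\ge1$,
$$\big(\E\|u\|_2^p\big)^{1/p}\le C_p\sum_{n\ge0}\exp\Big(\Big(C-\frac{n^2}{4p}\Big)\frac{2^n}h\Big)\le e^{C_p'/h}.$$
By the Borel--Cantelli lemma, almost surely $D_n\le a_n$ for all large $n$. By continuity, $\|x(T)-\bar x(T)\|\le Ch^{H-1/2}$ almost surely. This proves (2). The choice $h=c\eps^{2/(2H-1)}$ gives the upper bound in (3).

\emph{Step 4. Decomposition of the terminal state.} Now let $H\in(0,1)$ and let $u$ be any admissible control. Normalize $\|\psi_0\|=1$, and let $d_0>0$ be the distance from the support of $\psi_0$ to $\omega$. Again put $h_n=2^{-n}h$ and $t_n=T-h_n$.

If $r(T)>0$, take $h\le r(T)$ and $G_T=G(T,x(T-r(T)))$. Otherwise take $G_T=G(T,x_1)$. Then $G_T$ is $\F_{t_0}$-measurable and \eqref{xy} holds.

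Let $(x^n,y^n)$ be the solution with control $u\mathbf 1_{[0,t_n]}$ and noise path $w^{t_n}$. Its whole trajectory is $\F_{t_n}$-measurable. With $\beta(t)=\langle w(t),\psi_0\rangle$, put
$$\Xi_n=\langle y^n(T)-x_1-G_T,\psi_0\rangle+\E[\beta(T)\mid\F_{t_n}]-\beta(t_n).$$
By \eqref{stab} and \eqref{Zloc}, $\Xi_n$ converges almost surely to $\Xi=\langle y(T)-x_1-G_T,\psi_0\rangle$. We have $\Xi_{n+1}-\Xi_n=\gamma_n+\pi_n$, where
\begin{align*}
\gamma_n&=\int_{t_n}^{t_{n+1}}K_H(T,s)\langle\sigma^*\psi_0,dW(s)\rangle,\\
\pi_n&=\langle y^{n+1}(T)-y^n(T),\psi_0\rangle-\big(\beta(t_{n+1})-\beta(t_n)\big).
\end{align*}
By \eqref{KH} and (iii), the standard deviation of $\gamma_n$ satisfies $s_n\ge ch_n^H$ if $h$ is small. We claim that
\begin{equation}\label{pi}
|\pi_n|\le Ch_n\zeta(h_n)+Ce^{-d_0^2/(4h_n)}\|u\|_2 .
\end{equation}

Let $(\hat x,\hat y)$ be the solution with control $u\mathbf 1_{[0,t_n]}$ and noise path $w^{t_{n+1}}$. The path $w^{t_{n+1}}-w^{t_n}$ vanishes on $[0,t_n]$, and its seminorm is at most $h_n^{-H/2}\zeta(h_n)$. So $\hat x=x^n$ up to $t_n$, and $\sup\|\hat x-x^n\|\le C\zeta(h_n)$ by \eqref{stab} and \eqref{Zloc}. The terms containing $F$ in $\hat y(T)$ and $y^n(T)$ thus differ by at most $Ch_n\zeta(h_n)$. The second bound in \eqref{Zloc} now gives
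$$\big|\langle\hat y(T)-y^n(T),\psi_0\rangle-\big(\beta(t_{n+1})-\beta(t_n)\big)\big|\le Ch_n\zeta(h_n).$$

To compare $y^{n+1}$ with $\hat y$ we use Davies' weighted norms \cite{Davies},
$$\|v\|_{(k)}=\|e^{k\operatorname{dist}(\cdot,\omega)}v\|,\qquad k>0.$$
The energy estimate gives $\|S(t)v\|_{(k)}\le e^{k^2t}\|v\|_{(k)}$. By \eqref{trans}, $\|R(t)v\|_{(k)}\le Ce^{k^2t}\|v\|_{(k)}$ with $C$ independent of $k$. The maps $F$ and $G$ keep their Lipschitz constants in these norms, and $\|\mathbf 1_\omega u\|_{(k)}\le\|u\|$. Put
$$D(t)=\sup_{t_n\le s\le t}e^{-k^2(s-t_n)}\|x^{n+1}(s)-\hat x(s)\|_{(k)} .$$
The two solutions agree up to $t_n$, so \eqref{mild} gives
$$e^{-k^2(t-t_n)}\|y^{n+1}(t)-\hat y(t)\|_{(k)}\le C\|u\|_2+C\int_{t_n}^tD(s)\,ds .$$
The same right-hand side then bounds $(1-C_G)D(t)$. By Gronwall's lemma it is at most $C\|u\|_2$. Hence
$$|\langle y^{n+1}(T)-\hat y(T),\psi_0\rangle|\le Ce^{k^2h_n-kd_0}\|u\|_2 .$$
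The choice $k=d_0/(2h_n)$ proves \eqref{pi}.

\emph{Step 5. The lower bounds.} Fix $p>0$. Put $c_1=pd_0^2/32$ and $\lambda_n=c_1/h_n$. Take $h$ so small that $\lambda_0\ge4$, and suppose that
\begin{equation}\label{budget}
\E\|u\|_2^p\le e^{c_1/h}.
\end{equation}
Markov's inequality gives $\PP(\|u\|_2>e^{d_0^2/(8h_n)})\le e^{-3\lambda_n}$. By \eqref{zeta}, $\PP(\zeta(h_n)>Ch_n^{H-1/2})\le e^{-3\lambda_n}$. In view of \eqref{pi}, Lemma \ref{lem:esc} applies with $\alpha_n=Ch_n^{H+1/2}$.

We have $s_n\sqrt{\lambda_n/2}\ge ch_n^{H-1/2}$. For small $h$, the sum $\sum\alpha_n\le Ch^{H+1/2}$ is less than half of $s_0\sqrt{\lambda_0/2}$. In the lemma we choose the sign of the median, and we use $|\Xi|\le2\|x(T)-x_1\|$. We obtain constants $c_2,h_*>0$, independent of $u$, such that $h\le h_*$ and \eqref{budget} imply
\begin{equation}\label{lower}
\PP\Big(\|x(T)-x_1\|\ge c_2\sum_{j<n}h_j^{H-1/2}\Big)\ge e^{-2c_1/h_n},\qquad n\ge1 .
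\end{equation}

Let $H\le\frac12$ and $\E\|u\|_2^p<\infty$. Fix $h\le h_*$ satisfying \eqref{budget}. The sum in \eqref{lower} equals $n$ if $H=\frac12$, and is of order $h_n^{H-1/2}$ if $H<\frac12$. Taking the least $n$ for which $c_2$ times this sum exceeds $a$ proves (1).

Let $H>\frac12$ and $p=2$, and suppose that $u$ satisfies \eqref{goal} with $\eps$ small. Define $h$ by $c_2h^{H-1/2}=2\eps$. Then \eqref{lower} is false for $n=1$, so \eqref{budget} is false. This is the lower bound in (3).
\end{proof}

\begin{remark}
Assumption (iii) cannot be dropped from (1). If $H=\frac12$ and $\sigma=\mathbf 1_\omega\sigma$, then $\Gamma_t\le\|\sigma\|^2Q_t$, and the linear equation is controllable by Corollary \ref{cor:lin}. For $H>\frac12$, the theorem leaves one situation undecided: $f$ is unbounded, $\rho(T)=0$, and one of $b,g,\rho$ is not identically zero.
\end{remark}

Finally, we show how the threshold moves with the order of the equation.

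\begin{proposition}\label{prop:m}
Let $m\ge1$ be an integer and $A=-(-\Delta)^m$, where $\Delta$ is the Dirichlet Laplacian on $\OO$. Let $\sigma\in\mathcal L_2(Y,X)$ satisfy \textup{(iii)}. Then
$$dx=(Ax+\mathbf 1_\omega u)\,dt+\sigma\,dB^H$$
is almost surely approximately controllable if and only if $H>1/(4m-2)$.
\end{proposition}

\begin{proof}
Put $\alpha=1/(2m-1)$. By \cite{Miller},
$$\|S(h)\psi\|^2\le\exp(Ch^{-\alpha})\langle Q_{T-h}\psi,\psi\rangle,\qquad 0<h\le T.$$
In particular $Q_0$ is injective. We have
$$Z(T)=S(h)Z(T-h)+\Z(w-w^{T-h})(T).$$
Arguing as in Step 1 above, with $S(h)$ in place of $J_k$, we get $\Gamma_t\le Ch^{2H}I+\exp(Ch^{-\alpha})Q_t$. Hence $\log N(\delta)\le C\delta^{-\alpha/H}$.

For the reverse bound we test with $\psi_0$. By \eqref{Zloc} and \eqref{zeta}, the variables $\langle\Z(w-w^{T-h})(T),\psi_0\rangle$ and $\langle w(T)-w(T-h),\psi_0\rangle$ differ by $O(h^{1+H})$ in $L^2(\Omega)$. So \eqref{KH} gives $\langle\Gamma_{T-h}\psi_0,\psi_0\rangle\ge ch^{2H}$ for small $h$.

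Next, as in \cite{CGT}, write
$$S(s)=\int_\R\phi(a)\cos\big(as^{1/(2m)}\sqrt{-\Delta}\big)\,da,$$
where $\phi$ is the inverse Fourier transform of $k\mapsto e^{-k^{2m}}$. Shifting the contour gives $|\phi(a)|\le C\exp(-c|a|^{2m/(2m-1)})$. By the finite speed of waves, the integrand applied to $\psi_0$ vanishes on $\omega$ when $|a|s^{1/(2m)}<d_0$. Hence $\|\mathbf 1_\omega S(s)\psi_0\|\le C\exp(-cs^{-\alpha})$, and so
$$\langle Q_{T-h}\psi_0,\psi_0\rangle\le C\exp(-ch^{-\alpha}).$$
Testing \eqref{N} with $\psi_0$ and $t=T-h$, where $h$ is a large multiple of $\delta^{1/H}$, gives $\log N(\delta)\ge c\delta^{-\alpha/H}$ for small $\delta$. By Corollary \ref{cor:lin}, the equation is controllable exactly when $\alpha/H<2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} A. E. Bashirov and N. I. Mahmudov, On concepts of controllability for deterministic and stochastic systems, \emph{SIAM J. Control Optim.} 37 (1999), 1808--1821.

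\bibitem{CGT} J. Cheeger, M. Gromov and M. Taylor, Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds, \emph{J. Differential Geom.} 17 (1982), 15--53.

\bibitem{DaiPra} P. Dai Pra, A stochastic control approach to reciprocal diffusion processes, \emph{Appl. Math. Optim.} 23 (1991), 313--329.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{DU} L. Decreusefond and A. S. \"Ust\"unel, Stochastic analysis of the fractional Brownian motion, \emph{Potential Anal.} 10 (1999), 177--214.

\bibitem{Dudley} R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, \emph{J. Funct. Anal.} 1 (1967), 290--330.

\bibitem{FG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006), 1395--1446.

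\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Grimmer} R. C. Grimmer, Resolvent operators for integral equations in a Banach space, \emph{Trans. Amer. Math. Soc.} 273 (1982), 333--349.

\bibitem{HP} A. Halanay and L. Pandolfi, Approximate controllability and lack of controllability to zero of the heat equation with memory, \emph{J. Math. Anal. Appl.} 425 (2015), 194--211.

\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337 (2026).

\bibitem{Jacobson} D. H. Jacobson, Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, \emph{IEEE Trans. Automat. Control} 18 (1973), 124--131.

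\bibitem{Lakhel} E. Lakhel, Controllability of neutral stochastic functional integro-differential equations driven by fractional Brownian motion, arXiv preprint, March 2015.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.

\bibitem{LW} Q. L\"u and Y. Wang, Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations, arXiv:2611.35354 (2026).

\bibitem{LW2} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937 (2026).

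\bibitem{Mahmudov} N. I. Mahmudov, Controllability of linear stochastic systems in Hilbert spaces, \emph{J. Math. Anal. Appl.} 259 (2001), 64--82.

\bibitem{MV} B. B. Mandelbrot and J. W. Van Ness, Fractional Brownian motions, fractional noises and applications, \emph{SIAM Rev.} 10 (1968), 422--437.

\bibitem{Miller} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1465--1485.

\bibitem{Nualart} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Sunahara} Y. Sunahara, T. Kabeuchi, Y. Asada, S. Aihara and K. Kishino, On stochastic controllability for nonlinear systems, \emph{IEEE Trans. Automat. Control} 19 (1974), 49--54.

\bibitem{Triggiani} R. Triggiani, A note on the lack of exact controllability for mild solutions in Banach spaces, \emph{SIAM J. Control Optim.} 15 (1977), 407--411.

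\end{thebibliography}

\end{document}
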